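# Information capacity of a perceptron at large load: optimal patterns and random patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the information that a perceptron with $N$ real couplings and an adjustable threshold can store about $\alpha N$ independent random labels, in the limit $N\to\infty$. The two classes may have unequal error rates. For patterns in general position, Brunel, Nadal and Toulouse obtained $\alpha S(1/\alpha)\sim\log_2\alpha$ bits per synapse, where $S$ is the binary entropy. We prove that no choice of patterns reaches this value at any $\alpha>2$. At fixed label bias and large $\alpha$, the best real patterns in general position give $\frac12\log_2(\alpha\ln\alpha)+O(1)$ bits per synapse, and our upper and lower bounds differ asymptotically by less than 2.7 bits. Independent uniform binary patterns give $(\frac12+o(1))\log_2\ln\alpha$.

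## 1. Introduction

Past its critical load a perceptron can no longer reproduce a random classification, but its answers remain correlated with the labels. What it then remembers is naturally measured in bits per synapse. Our purpose is to find how this quantity grows with the load.

The network has $N$ inputs, real couplings $\boldsymbol J$ and a real threshold $\theta$. Its response to a pattern $\boldsymbol\xi$ is

$$s=\operatorname{sgn}(\boldsymbol J\cdot\boldsymbol\xi-\theta).\tag{1}$$

It is given $p=\lfloor\alpha N\rfloor$ patterns carrying independent random labels. We always let $N\to\infty$ first, at fixed $\alpha$, and "with high probability" refers to this limit.

Cover's count of separable dichotomies [1] gives the critical load $\alpha=2$ for unbiased labels and any patterns in general position. Building on Venkatesh and Psaltis [2], Brunel, Nadal and Toulouse [3] extended the count to $\alpha>2$. For the information per synapse $i$ and the fraction of errors $\epsilon$ they found

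$$i=\alpha S(1/\alpha),\qquad S(\epsilon)+S(1/\alpha)=1,\tag{2}$$

with $S(x)=-x\log_2x-(1-x)\log_2(1-x)$. Their derivation counts a labelling once for every separable dichotomy close to it. What it establishes is therefore an upper bound on $i$ and a lower bound on $\epsilon$.

Chaining bounds for Vapnik–Chervonenkis classes [4] show that $\frac12-\epsilon=O(\alpha^{-1/2})$ for unbiased labels; see [5] for the connection with replica theory. The information is thus bounded if the two classes must have equal error rates. However, the information defined in [3, equation (4)] carries no such restriction, and a neuron which fires rarely but reliably can store much more. For this unrestricted quantity, (2) is the best bound for arbitrary patterns that we know of.

For Gaussian patterns, the statistical physics approach of Gardner and Derrida [6] has led to a variational formula for the free energy at fixed load [7]. Closer to our question, Montanari, Zhong and Zhou [8] found the capacity at large negative stability. Applied to the patterns of one class only, their result gives a lower bound of order $\ln\ln\alpha$ on the information for Gaussian patterns.

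Here we determine the large-load behaviour both for the best patterns and for random binary ones. Section 2 contains the definitions and an example. In section 3 we improve (2) strictly at every $\alpha>2$. In section 4 we construct real patterns which reach the new bound at large $\alpha$, up to an additive constant. Section 5 deals with random binary patterns. Two longer estimates are left to the appendices.

## 2. Information stored in a classification

### 2.1. Biased labels and unequal errors

The patterns $\Xi=(\boldsymbol\xi^1,\dots,\boldsymbol\xi^p)$ are chosen first. Each then receives, independently, the label $+$ with probability $f\in(0,\frac12]$ and the label $-$ otherwise. Let $\mathcal H$ be the family of *active sets* $A=\{\mu:\boldsymbol J\cdot\boldsymbol\xi^\mu>\theta\}$.

Suppose that $p^\pm$ patterns have label $\pm$, that $k^\pm$ of them lie in $A$, and that $k=k^++k^-$. The information content of [3] is

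$$\mathcal I(A)=\log_2\binom pk-\log_2\binom{p^+}{k^+}-\log_2\binom{p^-}{k^-}.\tag{3}$$

We put $\mathcal I^*=\max_{A\in\mathcal H}\mathcal I(A)$ and

$$i^*(\alpha,f)=\limsup_{N\to\infty}\ \sup_\Xi\ \frac{\mathbb E\,\mathcal I^*}{N}.\tag{4}$$

A small enough displacement of the patterns can only enlarge $\mathcal H$. The supremum is thus the same over all real patterns as over patterns in general position.

The *type* of a set $A$ with $0<k<p$ is the triple

$$b=\frac kp,\qquad a=\frac{k^+}k,\qquad c=\frac{p^+-k^+}{p-k}.$$

With $D(\cdot\|\cdot)$ the binary relative entropy in bits, define

$$\Gamma(b,a,c)=bD(a\|f)+(1-b)D(c\|f),\qquad G(A)=p\,\Gamma(b,a,c).$$

By Stirling's formula, $\mathcal I(A)=G(A)-pD(p^+/p\,\|f)+O(\ln p)$. Hence, in probability and uniformly in $A$,

$$\mathcal I(A)=G(A)+o(N).\tag{5}$$

### 2.2. Example: classification by runs

If all $k$ active patterns have label $+$, then (3) gives

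$$\mathcal I(A)\ge k\log_2(p/p^+)=k\,[\log_2(1/f)+o(1)].\tag{6}$$

To exploit this, set aside one coordinate, with unit vector $\boldsymbol e_0$, and divide the others into *blocks* of two. Let $\boldsymbol e_j(z)$ have entries $(z,1)$ in block $j$, entry $-z^2$ along $\boldsymbol e_0$, and zeros elsewhere. Take $\theta=0$, coupling $1$ along $\boldsymbol e_0$, and couplings $(2\tau_j,\rho_j^2-\tau_j^2)$ in block $j$. Then

$$\boldsymbol J\cdot\boldsymbol e_j(z)=\rho_j^2-(z-\tau_j)^2.\tag{7}$$

Each block can therefore activate an arbitrary interval of values of $z$. If it holds about $2\alpha$ patterns and selects its longest run of $+$ labels, it activates about $\log_{1/f}\alpha$ of them. By (6), this yields about $\frac12\log_2\alpha$ bits per synapse. Section 4 improves on this example.

## 3. Information capacity: geometrical bound

We state the bound before deriving it. For $u,v\ge0$ let

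$$\Psi(u,v)=\inf_{\substack{X,Y>0\\XY\ge1}}\Big[\tfrac12\log_2(XY)+u\log_2\big(1+\tfrac1X\big)+v\log_2\big(1+\tfrac1Y\big)\Big].\tag{8}$$

Write $\eta=|a-c|$. Let $B(\alpha,f)$ be the maximum of $\alpha\Gamma$ over the triples $(b,a,c)\in[0,1]^3$ which satisfy

$$ba+(1-b)c=f,\qquad \alpha\Gamma\le\Psi\big(\alpha\eta b,\ \alpha\eta(1-b)\big).\tag{9}$$

These triples form a non-empty compact set, since $\Psi$ is upper semicontinuous.

**Theorem 1.** *Let $\alpha>2$.*

*(i) For every $f\in(0,\frac12]$,*

$$i^*(\alpha,f)\le B(\alpha,f)<\alpha S(1/\alpha).$$

*(ii) Let $f=\frac12$, and let $\epsilon_*$ be the unique root in $(0,\frac12-\frac1\alpha)$ of*

$$S(\epsilon)+(1-2\epsilon)\,S\Big(\frac1{(1-2\epsilon)\alpha}\Big)=1.\tag{10}$$

*For any patterns, the minimal fraction of errors is at least $\epsilon_*-o(1)$ with high probability. Moreover $\epsilon_*$ is strictly larger than the error fraction given by (2).*

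Part (ii) is useful at moderate loads. At large loads it is weaker than the chaining bound.

### 3.1. A weighted count of dichotomies

The first ingredient is an application of the sampling method of Clarkson and Shor [9]; see [10] for related bounds. It uses McMullen's upper bound theorem [11]: among $N$-dimensional polytopes with at most $m$ vertices, the convex hull of $m$ points on the moment curve $(t,t^2,\dots,t^N)$ has the most faces of every dimension.

**Lemma 1.** *Let $X,Y>0$ with $XY\ge1$, and put $x=X/(1+X)$, $y=Y/(1+Y)$. For any $n\ge0$ patterns in $\mathbb R^N$,*

$$\sum_{A\in\mathcal H}x^{|A|}y^{n-|A|}\le W_N:=(N+2)(X+Y)(XY)^{N/2}.$$

*Proof.* We may assume affine general position. As $\mathcal H$ is closed under complementation, we may also assume $q=x/y\le1$. Form a random set $R$ by keeping each pattern independently with probability $1-q$. Then $\sum_Aq^{|A|}$ is the mean number of active sets disjoint from $R$.

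For $R\ne\emptyset$, consider the open convex cone

$$\{(\boldsymbol J,\theta):\boldsymbol J\cdot\boldsymbol\xi^\mu<\theta\text{ for all }\mu\in R\}.$$

The active sets disjoint from $R$ correspond to the cells cut in this cone by the hyperplanes $\boldsymbol J\cdot\boldsymbol\xi^\mu=\theta$, $\mu\notin R$. The cone avoids the origin, so hyperplanes meeting inside it are linearly independent.

The number of cells therefore equals the number of sets $Z$ of hyperplanes, the empty set included, whose intersection meets the cone. Indeed, when a hyperplane is added, each of these two numbers increases by its value for the arrangement induced on that hyperplane.

The condition on $Z$ says that it is the vertex set of a proper, possibly empty, face of the convex hull of $U=R\cup Z$. Let $\phi_j(U)$ count such faces with $j$ vertices. Then

$$\sum_{A\in\mathcal H}q^{|A|}=q^n|\mathcal H|+\sum_{U\ne\emptyset}\ \sum_{j<|U|}(1-q)^{|U|-j}q^{\,n-|U|+j}\phi_j(U).$$

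By Cover's theorem $|\mathcal H|$ depends only on $n$ and $N$. If $|U|\le N+1$, the hull of $U$ is a simplex. By [11], all the other terms are maximized simultaneously when the patterns lie on the moment curve.

On that curve $\boldsymbol J\cdot\boldsymbol\xi-\theta$ is an arbitrary polynomial of degree at most $N$. The active sets are then the $\pm$ words of length $n$ with at most $N+1$ runs. We enlarge the sum to words of all lengths, so that a run of $+$ contributes $X$ and a run of $-$ contributes $Y$. Words with $j\ge1$ runs contribute at most $(X+Y)(XY)^{(j-1)/2}$, and the empty word contributes $1$. The total is at most $W_N$. ∎

### 3.2. Errors as erasures

The second ingredient replaces the enumeration of the possible sets of errors. It bounds a sum of likelihoods, of the kind introduced by Shtarkov [12], by means of Doeblin's coupling.

**Lemma 2.** *In the notation of lemma 1, the probability that some $A\in\mathcal H$ has a given type $(b,a,c)$ is at most*

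$$W_N\,x^{-\eta bp}\,y^{-\eta(1-b)p}\,2^{-p\Gamma(b,a,c)}.\tag{11}$$

*Proof.* Suppose $a\ge c$; otherwise exchange the names of the labels. Let $E$ be the set of labellings $\sigma$ for which an active set of this type exists, and choose one such set $A(\sigma)$ for each.

Take independent variables $\omega_\mu$, uniform on $[0,1]$. For any $A$, define a labelling $\chi(A,\omega)$ as follows. A pattern $\mu\in A$ gets $+$ when $\omega_\mu<a$, a pattern $\mu\notin A$ gets $+$ when $\omega_\mu<c$, and all others get $-$. Let $\mathcal E_\sigma$ be the event $\chi(A(\sigma),\omega)=\sigma$. By the definition of $\Gamma$, the true probability of the labelling $\sigma$ is $2^{-p\Gamma}\,\mathbb P(\mathcal E_\sigma)$.

Put $V=\{\mu:c\le\omega_\mu<a\}$. For fixed $\omega$, the labelling $\chi(A,\omega)$ depends on $A$ only through $A\cap V$. So the different $\sigma\in E$ for which $\mathcal E_\sigma$ occurs have different traces $A(\sigma)\cap V$. Lemma 1, applied to the patterns in $V$, gives

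$$\sum_{\sigma\in E}\mathbf 1_{\mathcal E_\sigma}\;x^{|V\cap A(\sigma)|}\,y^{|V\setminus A(\sigma)|}\le W_N.\tag{12}$$

Now condition on $\mathcal E_\sigma$. Each of the $abp$ active patterns labelled $+$ lies in $V$ with probability $\eta/a$. Each of the $(1-c)(1-b)p$ inactive patterns labelled $-$ lies in $V$ with probability $\eta/(1-c)$. No other pattern lies in $V$. The two exponents in (12) thus have conditional means $\eta bp$ and $\eta(1-b)p$. Averaging (12) and using Jensen's inequality, we get

$$x^{\eta bp}y^{\eta(1-b)p}\sum_{\sigma\in E}\mathbb P(\mathcal E_\sigma)\le W_N.\qquad∎$$

### 3.3. Proof of theorem 1

(i) Every triple violating (9) has a neighbourhood which, with high probability and uniformly in $\Xi$, contains the type of no active set. If the first condition fails, this is the law of large numbers. If the second fails, some fixed pair $X,Y$ makes (11) exponentially small in a neighbourhood, and there are only polynomially many types.

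For $\delta>0$, finitely many such neighbourhoods cover the compact set $\{\alpha\Gamma\ge B+\delta\}$. With (5) and $0\le\mathcal I^*\le p$, this proves $i^*\le B$.

At a maximizing triple, the choice $X=Y=\alpha-1$ in (8) gives

$$B\le\log_2(\alpha-1)+\alpha\eta\log_2\frac\alpha{\alpha-1}\le\alpha S(1/\alpha).$$

Equality throughout would require $\eta=1$, and would make this interior point a minimizer in (8). Stationarity in $X$ reads $X=2\alpha b-1$, so $b=\frac12$. But then $f=\frac12$ and $\Gamma=1$, whence $B=\alpha>\alpha S(1/\alpha)$, a contradiction.

(ii) Repeat the proof of lemma 2 with $E$ the set of labellings for which some active set makes exactly $\epsilon p$ errors. Take $a=1-\epsilon$, $c=\epsilon$ and $X=Y=\eta\alpha-1$, where $\eta=1-2\epsilon\ge2/\alpha$. The factor $2^{-p\Gamma}$ becomes $2^{-p(1-S(\epsilon))}$. Only $|V|$ enters (12), and its conditional mean is $\eta p$. The probability of $E$ is therefore at most

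$$O(N)\,2^{\,p\,[\eta S(1/(\eta\alpha))+S(\epsilon)-1]}.$$

On $2/\alpha\le\eta\le1$, the ratio $(1-S(\epsilon))/\eta$ increases strictly to $1$, by convexity, while $S(1/(\eta\alpha))$ decreases from $1$. So (10) has a unique root, and the bound is exponentially small uniformly for $\epsilon\le\epsilon_*-\delta$. It remains to sum over the possible numbers of errors.

Finally, strict concavity gives $\eta S(1/(\eta\alpha))<S(1/\alpha)$ for $\eta<1$. This proves the comparison with (2). ∎

## 4. Optimal patterns

At large load, the bound of theorem 1(i) is correct up to an additive constant.

**Theorem 2.** *Let $\alpha\to\infty$, with $f\in(0,\frac12]$ fixed or, more generally, such that $\ln(1/f)=o(\ln\alpha)$. Put*

$$i_0=\frac12\log_2\frac{(1-f)^2\,\alpha\ln\alpha}{\ln(1/f)}.$$

*The capacity (4), optimized over real patterns in general position, satisfies*

$$i_0-\tfrac12-o(1)\ \le\ i^*(\alpha,f)\ \le\ i_0+\tfrac12\log_2(4e^2\ln2)+o(1).\tag{13}$$

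*The lower bound also holds with $\liminf$ in (4).*

The constant on the right is less than $2.18$.

### 4.1. Upper bound

Let $C_f=(1-2f)/\ln\frac{1-f}f$, with $C_{1/2}=\frac12$. Note that $C_f\le\frac12$. The refined Pinsker inequality [13] states that $D(a\|f)\ln2\ge(a-f)^2/C_f$ for all $a\in[0,1]$.

Take a triple attaining $B$, and put $u=\alpha\eta b$ and $v=\alpha\eta(1-b)$. We may assume $uv>0$, since otherwise $B=0$. The first condition in (9) gives

$$b(a-f)^2+(1-b)(c-f)^2=b(1-b)\eta^2,$$

so that $uv\le C_f\,\alpha B\ln2$.

In (8), choose $X=2ut$ and $Y=2vt$ with $t=\max\{1,1/(2\sqrt{uv})\}$, and use $\ln(1+z)\le z$. This gives

$$B\le\log_2e+\tfrac12\log_2\max\{1,\ 4C_f\,\alpha B\ln2\}.\tag{14}$$

Theorem 1 gives $B\le\log_2(e\alpha)$. Inserting this in (14) yields $B\ln2\le(\frac12+o(1))\ln\alpha$. A second insertion yields

$$B\le\tfrac12\log_2(2e^2C_f\,\alpha\ln\alpha)+o(1).$$

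The upper bound in (13) now follows from

$$C_f\ln\frac1f=1-2f+C_f\ln\frac1{1-f}\le1-2f+f\ln2\le2(1-f)^2\ln2.$$

In the last step the difference of the two sides is $(1-2f)[(2-f)\ln2-1]\ge0$.

### 4.2. A chain of blocks

The example of section 2.2 misses the factor $\ln\alpha$ in $i_0$, because each block uses only its longest run. We add patterns coupling neighbouring blocks. The freedom of choosing among the many shorter runs can then be used to store further labels.

Put $g=1/f$ and $\lambda=\lceil\ln\alpha\rceil$. Let $L$ be the largest integer with $g^{4L+2}\lambda^{12}\le\alpha$, and let $r$ be the smallest integer with $g^r\ge g^L\lambda^4$. Set

$$M=\lceil g^{L+r}\lambda\rceil,\qquad T=\lfloor2\alpha/M\rfloor-Mr,\qquad \ell=\lambda^2.$$

For large $\alpha$ we have $L,r=O(\lambda)$ and $M\le2\sqrt\alpha/\lambda$. Consequently

$$L\sim\frac{\ln\alpha}{4\ln g},\qquad MT=2\alpha\,(1-O(1/\lambda)),\qquad MT+M^2r\le2\alpha,\qquad T\ge\sqrt\alpha.\tag{15}$$

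Group the blocks of section 2.2 into $\lfloor(N-1)/(2\ell)\rfloor$ chains of $\ell$ blocks. We use patterns of two kinds.

- Block $j$ has $M$ *rows*. Row $d$ consists of the $T$ patterns $\boldsymbol e_j(4Td+t)$, $1\le t\le T$.
- For consecutive blocks $j,j+1$ of a chain and each pair of rows $d,d'$, there is a *link*. It consists of $r$ copies of $\boldsymbol e_j(4Td)+\boldsymbol e_{j+1}(4Td')+3T^2\boldsymbol e_0$, each with its own label.

By (15) this uses at most $p$ patterns. The remaining ones are placed at $-\boldsymbol e_0$, where they stay inactive.

In each block, choose a row $d_j$ and an interval of that row, possibly empty. By (7), we can activate exactly this interval among the row patterns of the block, with $\tau_j\in[4Td_j,4Td_j+T]$ and $0\le\rho_j\le T/2$. The field $\boldsymbol J\cdot\boldsymbol e_j(4Td)$ then lies in $[-T^2,T^2/4]$ for $d=d_j$, and is at most $T^2/4-9T^2$ for $d\ne d_j$. Hence the active links are exactly those joining chosen rows.

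Call a choice for the first few blocks of a chain a *path* if all its intervals and links carry only $+$ labels. Its *score* is the number of patterns they contain. Define

$$\Lambda=(1-\lambda^{-1/2})(1-f)^2LMT.$$

**Lemma 3.** *For large $\alpha$, with probability at least $1-\ell Le^{-\lambda}$, a given chain has a path through all its blocks with score at least $(\ell-1)\log_g\Lambda-L-1$.*

This is proved in appendix A.

We use such a path in every chain which has one. In any other chain we take $\rho_j=\tau_j=0$, which activates nothing. The chains are independent, so the law of large numbers and (6) give

$$\liminf_{N\to\infty}\frac{\mathbb E\,\mathcal I^*}N\ \ge\ (1-\ell Le^{-\lambda})\,\frac{(\ell-1)\log_2\Lambda-(L+1)\log_2g}{2\ell}=\tfrac12\log_2\Lambda-O(1/\lambda).$$

By (15), the right-hand side is $i_0-\frac12-o(1)$. A small displacement puts the patterns in general position without removing any active set. This completes the proof of theorem 2. ∎

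## 5. Random binary patterns

Unlike Cover's critical load, the information capacity depends strongly on the patterns.

**Theorem 3.** *Let the patterns be independent and uniform on $\{-1,1\}^N$, with both $\boldsymbol J$ and $\theta$ optimized. Fix $f\in(0,\frac12]$ and $\delta>0$. For every $\alpha\ge\alpha_0(f,\delta)$, with high probability,*

$$\big(\tfrac12-\delta\big)\log_2\ln\alpha\ \le\ \frac{\mathcal I^*}N\ \le\ \big(\tfrac12+\delta\big)\log_2\ln\alpha.$$

Write $K=\sqrt{\ln\alpha}$. By (5), it suffices to show that $\max_AG(A)=(1+O(\delta))N\log_2K$ for small $\delta$. We prove the lower bound here and the upper bound in appendix B. The standard concentration and comparison inequalities used can be found in [14].

Let $\pi$ be the uniform measure on the cube and $H(t)$ the standard Gaussian tail probability. We regard $A$ as a half-space of the cube, and write $k(A)$ for the number of patterns it contains. A unit vector is *flat* if its entries are at most $N^{-1/12}$ in modulus. The central limit theorem applies to $(\boldsymbol u\cdot\boldsymbol\xi,\boldsymbol u'\cdot\boldsymbol\xi)$ uniformly over flat $\boldsymbol u,\boldsymbol u'$.

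*Proof of the lower bound.* Take $\theta=K/2$ and $\rho=K^{-1+\delta}$, and let $b=H(\theta)$. As $\alpha\to\infty$ we have $b=\alpha^{-1/8+o(1)}$.

Flat vectors fill at least half of the unit sphere, and a ball of radius $\rho$ centred on the sphere covers a fraction at most $\rho^{N-1}$ of it. We can thus choose $m=\lceil\rho^{1-N}/2\rceil$ flat vectors $\boldsymbol u_j$ at mutual distances at least $\rho$. Let $A_j=\{\boldsymbol u_j\cdot\boldsymbol\xi>\theta\}$.

We have $\pi(A_j)=b+o(1)$. For $j\ne l$, the bound $|\boldsymbol u_j+\boldsymbol u_l|^2\le4-\rho^2$ gives

$$\pi(A_j\cap A_l)\le H\Big(\frac\theta{\sqrt{1-\rho^2/4}}\Big)+o(1)\le b\,e^{-\theta^2\rho^2/8}+o(1)\le\delta b$$

for large $\alpha$. Since $pb^2\gg\ln m$, Hoeffding's inequality shows that with high probability

$$|k(A_j)-pb|\le\delta pb,\qquad k(A_j\cap A_l)\le2\delta pb\qquad(j\ne l).$$

Fix patterns with these properties. Let $\zeta_\mu$ be the label of pattern $\mu$, normalized to mean $0$ and variance $1$. Let $Z_j$ be the sum of the $\zeta_\mu$ over the patterns in $A_j$. Then $\mathbb E(Z_j-Z_l)^2\ge2(1-3\delta)pb$. If the $\zeta_\mu$ were Gaussian, the Sudakov–Fernique inequality would give

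$$\mathbb E\max_jZ_j\ge(1-O(\delta))\sqrt{2pb\,N\ln K}.\tag{16}$$

We pass to the actual labels by Lindeberg's method, as in [15]. The function $\beta^{-1}\ln\sum_je^{\beta Z_j}$ is within $\beta^{-1}\ln m$ of the maximum, and its third derivative in each $\zeta_\mu$ is $O(\beta^2)$. Replacing the variables one at a time, and then optimizing $\beta$, shows that the expected maximum changes by $O_f(p^{1/3}(\ln m)^{2/3})$.

This error is $N\alpha^{1/3+o(1)}$, whereas the right-hand side of (16) is $N\alpha^{7/16+o(1)}$. So (16) holds for the actual labels. By the bounded differences inequality, $\max_jZ_j$ is within $o(N)$ of its mean with high probability.

Finally, $G(A_j)\ge kD(a\|f)$ with $k=k(A_j)$ and $a=f+\sqrt{f(1-f)}\,Z_j/k$. The function $D(a\|f)$ increases for $a>f$, and the right-hand side of (16) divided by $k$ is small for large $\alpha$. Expanding $D$ to second order therefore gives $\max_jG(A_j)\ge(1-O(\delta))N\log_2K$. ∎

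## 6. Conclusion

The value $\alpha S(1/\alpha)$ is never attained above the critical load, and at large load it is too large by a factor of two even for the best patterns. At fixed bias their capacity is $\frac12\log_2\alpha+\frac12\log_2\ln\alpha+O(1)$ bits per synapse. Random binary patterns give a capacity which is still unbounded, but which grows only as $\frac12\log_2\ln\alpha$. Both lower bounds use a neuron whose output is sparse, even when the labels are unbiased.

We have not determined the additive constant in theorem 2, nor whether specially chosen binary patterns can do as well as real ones. The second-order term in theorem 3 is also left open.

## Appendix A. Growth of the score along a chain

We prove lemma 3 by following a population of paths from block to block. The mechanism is related to the exponential model of branching with selection of Brunet, Derrida, Mueller and Munier [16].

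**A.1. Longest runs.** For $k\ge1$, the longest run of $+$ labels in a row has length exactly $k$ with probability at least

$$(T-k-1)(1-f)^2f^k(1-Tf^k).\tag{17}$$

To see this, prescribe $k$ labels $+$ flanked by two labels $-$ at a given position, and require that the rest of the row contain no $k$ consecutive labels $+$. For different positions these events are disjoint.

**A.2. Induction.** Given $w>0$, let $z$ be the integer for which

$$n=wf^z\in[g^{L-1}\lambda^3,\ g^L\lambda^3).$$

We say that a block has *weight* $w$ if it contains disjoint sets of rows $E_0,\dots,E_{L-1}$ such that $|E_j|=\lceil nf^j\rceil$ and each row of $E_j$ ends a path of score at least $z+j$. These sets contain at most $3g^L\lambda^3\le M$ rows in all.

The first block has weight $\lambda^3/g$. For this value $z=-L$, so empty intervals suffice.

Suppose that a block has weight $w$, and condition on all labels up to that block. We show that the next block has weight $w'=\Lambda w$ with probability at least $1-Le^{-\lambda}$. Let $z',n'$ correspond to $w'$, so that $\Lambda/g<g^{z'-z}<\Lambda g$.

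For $0\le j,j'<L$, say that a row of the next block is of *class* $(j,j')$ if the following two conditions hold.

- Exactly one of its links to $E_0\cup\dots\cup E_{L-1}$ carries only $+$ labels, and this link comes from $E_j$.
- Its longest run of $+$ labels has length $k=z'+j'-z-j-r$.

The classes are disjoint, and different rows are classified independently. A row of class $(j,j')$ ends a path of score at least $z'+j'$.

Since $3g^L\lambda^3f^r\le3/\lambda$, the first condition has probability at least $(1-3/\lambda)nf^{j+r}$. For the second, note that $k=O(\lambda)$ and

$$Tf^k\le Tg^{L+r}/\Lambda=O(1/\lambda).$$

In particular $k\ge1$. By (17), the second condition has probability at least $(1-O(1/\lambda))T(1-f)^2f^k$. The two conditions involve different labels, so class $(j,j')$ has probability at least

$$(1-O(1/\lambda))\,T(1-f)^2\,w f^{z'+j'}.$$

This bound does not depend on $j$, so summing over $j$ gains a factor $L$. For fixed $j'$, the number of rows in the classes $(j,j')$, $0\le j<L$, is thus binomial with mean at least

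$$(1-O(1/\lambda))(1-f)^2LMT\,wf^{z'+j'}\ \ge\ \big(1+\tfrac12\lambda^{-1/2}\big)\,n'f^{j'}.$$

As $n'f^{j'}\ge\lambda^3$, Chernoff's bound shows that this number is at least $n'f^{j'}$, except with probability at most $e^{-\lambda}$. A union bound over $j'$ completes the step.

After $\ell-1$ successful steps the weight is $\Lambda^{\ell-1}\lambda^3/g$. The corresponding $z$ is at least $(\ell-1)\log_g\Lambda-L-1$. ∎

## Appendix B. Upper bound for random patterns

We keep the notation of section 5. Here $\delta<\frac12$, $\alpha$ is large, and constants $C$ may depend on $f$ and $\delta$ but not on $\alpha$. Since $G(A)=G(A^c)$, we need only consider half-spaces with $\pi(A)\le\frac12$.

**B.1. Small sets.** With high probability, every symmetric difference $E$ of two half-spaces with $\pi(E)\le\alpha^{-2}$ contains at most $5N$ patterns.

This follows from the double-sample argument of Vapnik and Chervonenkis. Draw $\lfloor\alpha^2N\rfloor$ further patterns. An offending set contains at most $2N$ of them with probability at least $\frac12$. On the combined sample, the sets $E$ have at most $(2e\alpha^2)^{2N+2}$ traces.

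For a trace of size $j$, put $j'=\max(5N,j-2N)$. Under a random permutation of the sample, the probability that at least $j'$ of its elements fall among the first $p$ is at most $2^j\alpha^{-j'}\le4^N(2/\alpha)^{5N}$. The union bound tends to zero for large $\alpha$.

**B.2. Reduction to flat couplings.** Let $h=\lfloor N^{1/3}\rfloor$. There is a list of $e^{o(N)}$ affine functions $\vartheta$, each depending on a set $\Omega$ of $h$ coordinates, with the following property. Every half-space differs, by a set of measure uniformly $o(1)$, from some

$$A_{\boldsymbol u}=\{\boldsymbol u\cdot\boldsymbol\xi>\vartheta(\boldsymbol\xi)\},$$

where $\vartheta$ is in the list and $\boldsymbol u$ is flat and vanishes on $\Omega$.

We separate the large couplings, as in [17]. We may assume that no coupling vanishes. Let $\Omega$ carry the $h$ couplings of largest modulus, and normalize the remaining part to a unit vector $\boldsymbol u$. The half-space then has the displayed form for some affine $\vartheta$.

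If $\boldsymbol u$ is not flat, all $h$ linear coefficients of $\vartheta$ exceed $N^{-1/12}$ in modulus. The Littlewood–Offord–Erdős inequality [18] says that $\vartheta$ then lies in any given interval of length $N^{-1/12}$ with probability $O(h^{-1/2})$. Thus $\pi(|\vartheta|\le N^{1/24})=O(N^{-1/24})$. By Chebyshev's inequality, replacing $\boldsymbol u$ by any flat vector vanishing on $\Omega$ changes the half-space by measure $o(1)$.

Next, identify two affine functions on $\{-1,1\}^\Omega$ if at every point they compare in the same way with all multiples of $1/N$ in $[-N,N]$. The classes are faces of a hyperplane arrangement in dimension $h+1$, so there are at most $(C2^hN^2)^{h+1}=e^{o(N)}$ of them. By the central limit theorem, replacing $\vartheta$ by a representative of its class changes $A_{\boldsymbol u}$ by measure $o(1)$. There are also only $e^{o(N)}$ choices of $\Omega$, which proves the claim.

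From now on we fix $\vartheta$ in the list, with $b=\mathbb E_\pi H(\vartheta)\le\frac23$, and put $\kappa=1+\alpha b$. Apart from the single event of B.1, all estimates below fail with probability exponentially small in $N$, uniformly in $\vartheta$. They therefore hold for the whole list at once.

**B.3. Gaussian estimates.** Two standard Gaussian variables with correlation $\cos\varphi$ lie on opposite sides of a level $y$ with probability

$$\frac1\pi\int_0^\varphi e^{-y^2/(1+\cos s)}\,\mathrm ds\le\varphi\,e^{-y^2/2}.$$

Also, $e^{-(y+s)^2/2}\le CK(H(y)+1/\alpha)$ for $|s|\le1/K$. For $|y|\le3K$ this follows from the usual lower bound on the Gaussian tail, and for $|y|>3K$ the left-hand side is at most $\alpha^{-2}$.

Since $\vartheta$ is independent of the coordinates outside $\Omega$, the central limit theorem gives $\pi(A_{\boldsymbol u})=b+o(1)$ and, for $t\le1/K$,

$$
\begin{aligned}
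p\,\pi(A_{\boldsymbol u}\triangle A_{\boldsymbol u'})&\le CNK\kappa\,|\boldsymbol u-\boldsymbol u'|+o(N),\\
p\,\pi(|\boldsymbol u\cdot\boldsymbol\xi-\vartheta|\le t)&\le CNK\kappa\,t+o(N).
\end{aligned}\tag{18}
$$

**B.4. Approximation by a coarse net.** For $0<\rho<1$, let $\mathcal N_\rho$ be a $\rho$-net of the flat vectors vanishing on $\Omega$, consisting of at most $(3/\rho)^N$ such vectors. Put $\rho_0=K^{-1-2\delta}$ and $\rho_1=(K\kappa)^{-3}$. We claim that each half-space $A$ represented by $\vartheta$ has some $\boldsymbol u_0\in\mathcal N_{\rho_0}$ with

$$\Delta:=\sum_\pm|k^\pm(A)-k^\pm(A_{\boldsymbol u_0})|\le CN\sqrt\kappa.\tag{19}$$

We shall use the fact that a binomial variable of mean $\nu$ reaches $j$ with probability at most $(e\nu/j)^j$.

By B.1 and B.2, passing from $A$ to $A_{\boldsymbol u}$ affects at most $5N$ patterns. Let $\boldsymbol u_1$ be a nearest point to $\boldsymbol u$ in $\mathcal N_{\rho_1}$, and put $t=3K\rho_1$. Then

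$$A_{\boldsymbol u}\triangle A_{\boldsymbol u_1}\subset\{|\boldsymbol u_1\cdot\boldsymbol\xi-\vartheta|\le t\}\cup\{|(\boldsymbol u-\boldsymbol u_1)\cdot\boldsymbol\xi|>t\}.$$

By (18), the first set contains on average at most $CN\rho_1^{1/3}$ patterns. By a union bound, it contains at most $4N$ for every $\boldsymbol u_1$. The second set is a disjoint union of two half-spaces, of measure at most $2\alpha^{-9/2}$ by Hoeffding's inequality. By B.1 it contains at most $5N$ patterns.

It remains to pass from $\boldsymbol u_1$ to the coarse net. If $\kappa\le K^\delta$, take for $\boldsymbol u_0$ a nearest point to $\boldsymbol u_1$. The set $A_{\boldsymbol u_1}\triangle A_{\boldsymbol u_0}$ contains on average at most $CNK^{-\delta}$ patterns, and there are at most $(3K^6)^N$ choices of $\boldsymbol u_1$. So all these sets contain at most $7N/\delta$ patterns.

If $\kappa>K^\delta$, move to nearest points successively in the nets of mesh $2\rho_1,4\rho_1,\dots$, ending with $\mathcal N_{\rho_0}$. In the step leaving $\mathcal N_\rho$, the increment of $k^\pm$ has mean $o(N)$ and variance at most $CNK\kappa\rho$. Bernstein's inequality and a union bound over $\mathcal N_\rho$ bound it by

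$$CN\Big[\sqrt{K\kappa\rho\ln(3/\rho)}+\ln(3/\rho)\Big].$$

The sum over all steps is at most

$$CN\Big[K^{-\delta}\sqrt{\kappa\ln K}+\ln^2(K\kappa)\Big]\le CN\sqrt\kappa.$$

This proves (19).

**B.5. The information.** For a fixed half-space, counting types conditionally on the patterns gives $\mathbb P(G\ge s)\le(p+1)^22^{-s}$. So for all $\boldsymbol u_0\in\mathcal N_{\rho_0}$,

$$G(A_{\boldsymbol u_0})\le(1+3\delta)N\log_2K.\tag{20}$$

Chernoff's bound shows that on the same net $p-k(A_{\boldsymbol u_0})\ge p/4$. It also gives $k(A_{\boldsymbol u_0})\ge\kappa N/2$ when $\kappa\ge(\ln K)^{3/2}$.

Write

$$G(A)=F(k^+,k^-)+F(p^+-k^+,\,p^--k^-),\qquad F(x,y)=(x+y)\,D\Big(\frac x{x+y}\Big\|f\Big).$$

For non-negative arguments with $\Delta=|x-x'|+|y-y'|$, we have

$$F(x,y)\le(1+\delta)F(x',y')+C\min\Big\{\Delta,\ \frac{\Delta^2}{x+y}\Big\}.\tag{21}$$

By homogeneity it suffices to check this when $x+y=1$. If $\Delta$ exceeds a small constant, it holds because $F(x,y)$ is bounded. If $\Delta$ is small and $(x,y)$ is near $(f,1-f)$, it holds because $\sqrt F$ is Lipschitz there. In the remaining case $F(x,y)$ is bounded away from zero, and uniform continuity suffices.

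Apply (21) to the two terms of $G(A)$, comparing with $A_{\boldsymbol u_0}$ and using (19). For the second term, $p-k(A)\ge p/5$ and $\kappa\le\alpha$, so the error is at most $CN$. For the first term, if $\kappa\ge(\ln K)^{3/2}$ then $k(A)\ge\kappa N/4$, and the error is again at most $CN$. Otherwise it is at most $C\Delta\le CN(\ln K)^{3/4}$. With (20), we conclude that every half-space satisfies

$$G(A)\le(1+\delta)(1+3\delta)N\log_2K+CN(\ln K)^{3/4}.$$

This proves the upper bound in theorem 3. ∎

## References

[1] Cover T M 1965 *IEEE Trans. Electron. Comput.* **14** 326

[2] Venkatesh S S and Psaltis D 1992 *IEEE Trans. Pattern Anal. Mach. Intell.* **14** 87

[3] Brunel N, Nadal J-P and Toulouse G 1992 *J. Phys. A: Math. Gen.* **25** 5017

[4] Haussler D 1995 *J. Combin. Theory* A **69** 217

[5] Abbara A, Aubin B, Krzakala F and Zdeborová L 2019 Rademacher complexity and spin glasses, arXiv:1912.02729

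[6] Gardner E and Derrida B 1988 *J. Phys. A: Math. Gen.* **21** 271

[7] OpenAI 2026 The free energy of the spherical random perceptron, preprint, github.com/openai/math

[8] Montanari A, Zhong Y and Zhou K 2024 *Probab. Theory Relat. Fields* **188** 805

[9] Clarkson K L and Shor P W 1989 *Discrete Comput. Geom.* **4** 387

[10] Streltsova E and Wagner U 2025 Sublevels in arrangements and the spherical arc crossing number of complete graphs, arXiv:2504.07770

[11] McMullen P 1970 *Mathematika* **17** 179

[12] Shtarkov Yu M 1987 *Probl. Inf. Transm.* **23** 175

[13] Ordentlich E and Weinberger M J 2005 *IEEE Trans. Inf. Theory* **51** 1836

[14] Boucheron S, Lugosi G and Massart P 2013 *Concentration Inequalities* (Oxford: Oxford University Press)

[15] Chatterjee S 2005 A simple invariance theorem, arXiv:math/0508213

[16] Brunet É, Derrida B, Mueller A H and Munier S 2007 *Phys. Rev.* E **76** 041104

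[17] Servedio R A 2007 *Comput. Complexity* **16** 180

[18] Erdős P 1945 *Bull. Am. Math. Soc.* **51** 898
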